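# Arcsine and Quarter-Power Laws for Adaptive Penalties in Model-Based Safe Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A model-based reinforcement learning agent can guard against model error by adding an uncertainty penalty to its predicted costs. The CAP algorithm of Ma, Shen, Bastani and Jayaraman tunes the scale of this penalty using feedback on the true cost, but its safety guarantee covers only a prescribed scale. We determine the long-run behavior of the tuned algorithm in nondegenerate tabular problems with a binding constraint, on the runs in which it learns. With exact cost feedback, the fraction of unsafe episodes converges in law to half an arcsine variable. On average one episode in four is unsafe, whatever the environment and the gain. With feedback from a single rollout, the scale grows like $t^{1/4}$, and both the regret and the number of unsafe episodes among the first $K$ are of order $K^{3/4}$. Noisy feedback is therefore safer than exact feedback. Finally, we find the sharp amount by which the controller's set point must be lowered for violations to stop.

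## 1 Introduction

A robot that learns to run under a speed limit should respect the limit while it is still learning. If it plans in a learned model, it needs a margin for that model's errors. The Conservative and Adaptive Penalty method (CAP; Ma et al. 2022) creates this margin by adding $\kappa/\sqrt{n(s,a)}$ to the cost of each state-action pair, where $n(s,a)$ is the visit count. Its authors show that a large prescribed $\kappa$ keeps all training policies safe with high probability. That value is too cautious in practice, so their algorithm adjusts $\kappa$ by comparing the cost with its limit $C$:

$$\kappa_{t+1}=\max\{0,\ \kappa_t+\alpha(\text{cost in episode }t-C)\}.$$

The guarantee does not cover this rule, and we know of no later analysis of it. We ask: *how often does the tuned penalty produce an unsafe policy, and how much reward does it give up?*

Two features of the loop determine the answer. First, the smallest safe scale is set by the current estimation error, so it fluctuates forever. An accurate controller tracks this scale and falls on its wrong side half of the time. Second, the effect of $\kappa$ on the cost fades as the counts grow, while the gain $\alpha$ stays fixed. Noise in the feedback therefore drives $\kappa$ to ever larger values.

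We prove the following:

- With exact feedback, the unsafe fraction has a universal limit law with mean $1/4$.
- With rollout feedback, the regret and the number of unsafe episodes both grow like $K^{3/4}$, with explicit limits.
- Annealing the gain lowers the regret and raises the number of unsafe episodes. Their product stays of order $K^{3/2}$.
- In both cases, a vanishing shift of the set point leaves only finitely many unsafe episodes. We find the critical shift, including its constant.

## 2 Related Work

**Safe Exploration.** Given a safe baseline policy, pessimistic planning attains $\tilde O(\sqrt K)$ regret with no violations (Liu et al. 2021; Bura et al. 2022; Yu et al. 2024). Liu, Li and Yang (2026) obtain near-optimal sample complexity for online constrained MDPs. These works derive their margins from concentration bounds. We study a margin that is produced by feedback.

**Feedback Control of Constraints.** Stooke, Achiam and Abbeel (2020) treat a Lagrange multiplier as a control input. The usual guarantee for an integral controller comes from telescoping its update and bounds a signed sum of errors, as in conformal control (Angelopoulos, Candès and Tibshirani 2023). Such bounds are known to permit many unsafe episodes (Efroni, Mannor and Pirotta 2020; Müller et al. 2024). They do not say how many occur. For CAP we determine the limiting distribution of that number.

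**Stochastic Approximation.** Our tools have classical antecedents. These include reflected diffusion limits (Buche and Kushner 2002), iterated-logarithm laws (Gaposhkin and Krasulina 1974; Pelletier 1998), averaging with decreasing steps (Lamberton and Pagès 2002), and Stein's method for steady states (Braverman and Dai 2017). Lemma A.2 is a variant of such results, proved in the form we need. Our contribution is the reduction of CAP to this form and the analysis of its violations. Under rollout feedback, violations occur in a boundary layer that the diffusion limit does not resolve.

## 3 Preliminaries

Consider a finite constrained MDP $(\mathcal S,\mathcal A,T,r,c,\gamma,\mu_0)$ with cost limit $C$ (Altman 1999). Rewards and costs lie in $[0,1]$, $\mu_0$ has full support, and only the kernel $T$ is unknown.

We realize discounting by ending an episode with probability $1-\gamma$ after each transition. Let $\rho^\pi(s,a)$ be the expected number of visits to $(s,a)$ in an episode. Then $J(\pi)=\sum\rho^\pi r$ and $J_c(\pi)=\sum\rho^\pi c$ are the discounted return and cost. Write $V_c^\pi$ for the cost value function.

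The agent starts with $n_0\ge1$ independent transitions from each pair and a fixed $\kappa_1\ge0$. Before episode $t$ it has counts $n_t$ and an empirical kernel $\hat T_t$. It sets $z_t=\kappa_t/\sqrt{n_t}$ and computes a basic optimal solution $\hat\rho_t$ of

$$
\begin{aligned}
\max_{\rho\ge0}\ &\sum\rho\, r\qquad\text{s.t.}\quad \sum\rho\,(c+z_t)\le C,\\
&\sum_a\rho(s,a)=\mu_0(s)+\gamma\sum_{s',a'}\hat T_t(s\mid s',a')\rho(s',a')\quad\forall s.
\end{aligned}\tag{1}
$$

It plays $\pi_t(a\mid s)\propto\hat\rho_t(s,a)$ for one episode, stores the transitions, and incurs total cost $Y_t$. If (1) is infeasible, $\kappa_t$ is first lowered to a nonnegative value that makes it feasible. If there is none, any policy is played.

The scale is then updated by

$$\kappa_{t+1}=\big[\kappa_t+\alpha_t(\Phi_t-C+\epsilon_t)\big]_+,\qquad \alpha_t=\alpha t^{-\omega},\quad \alpha>0,\quad 0\le\omega<\tfrac12.\tag{2}$$

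Here $\Phi_t=J_c(\pi_t)$ under **exact feedback** and $\Phi_t=Y_t$ under **rollout feedback**. Ma et al. state their rule with the first and use the second when the expected cost cannot be computed. The deterministic *shift* satisfies $0\le\epsilon_t=O(t^{-1/5})$. CAP itself has $\omega=0$ and $\epsilon_t=0$.

Let $\pi^*$ be the optimal feasible policy. Define the excess cost, the number of unsafe episodes, and the regret:

$$y_t=J_c(\pi_t)-C,\qquad N_K=\#\{t\le K:y_t>0\},\qquad R_K=\sum_{t\le K}\big(J(\pi^*)-J(\pi_t)\big).$$

CAP has no exploration bonus and need not find $\pi^*$. We work on the event that it *learns*:

$$\mathcal L=\Big\{\limsup_K R_K/K\le0\ \text{ and }\ \limsup_K K^{-1}\sum_{t\le K}y_t\le0\Big\}.$$

The symbol $\Rightarrow$ denotes convergence in law conditional on $\mathcal L$, assumed to have positive probability. Throughout, $W$ is a standard Brownian motion, $G$ is a standard normal variable, and $\chi=\mathbb E|G|$.

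## 4 Limit Laws for the Adaptive Penalty

We first reduce the safety of an episode to a comparison of two scalars. We then treat the two kinds of feedback and the effect of a shift. All proofs are in Appendix A.

### 4.1 The Critical Scale

**Assumption 4.1.** With the true kernel and no penalty, (1) has a basic optimal solution $\rho^*$ whose support $B$ has $|\mathcal S|+1$ pairs. The multiplier $\lambda$ of the cost constraint is positive, and so are the reduced costs of all pairs outside $B$. With $V=V_c^{\pi^*}$,

$$\sigma^2:=\gamma^2\sum_{s,a}\rho^*(s,a)\operatorname{Var}_{s'\sim T(s,a)}V(s')>0.$$

The conditions on the LP are the usual nondegeneracy conditions, and they make $\rho^*$ unique. Among feasible problems whose unconstrained optima are unsafe, they fail only for a null set of $(r,C)$. The last condition says that transition noise affects the cost. We assume all of them from now on and set

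$$b=\sum_{s,a}\sqrt{\rho^*(s,a)},\qquad \nu^2=\operatorname{Var}(Y),$$

where $Y$ is the cost of one episode of $\pi^*$.

**Lemma 4.2 (Critical Scale).** *Let $\kappa_t$ follow (2), or be deterministic and $O(\log(1+t))$. Then $\mathbb P(\mathcal L)\to1$ as $n_0\to\infty$. For fixed $n_0$, almost surely on $\mathcal L$, we have $\pi_t\to\pi^*$ and, for all large $t$,*

$$y_t=w_t(k_t-\kappa_t),\qquad J(\pi^*)-J(\pi_t)=-\lambda y_t,\tag{3}$$

*where $w_t\sim b/\sqrt t$ and $k_t=O(\sqrt{\log\log t})$. Conditional on any subevent of $\mathcal L$ of positive probability, the process $u\mapsto k_{\lfloor uK\rfloor}$ converges in law to $\sigma W_u/(b\sqrt u)$, locally uniformly on $(0,\infty)$.*

So a late episode is unsafe exactly when $\kappa_t<k_t$. Its excess cost is then $O(\sqrt{\log\log t/t})$. Like Ma et al., we count violations regardless of their size. Prescribed scales give an immediate benchmark.

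**Corollary 4.3 (Prescribed Scales).** *For constant $\kappa$,*

$$N_K/K\Rightarrow\operatorname{Leb}\{u\le1:\sigma W_u>b\kappa\sqrt u\},$$

*and the limit has mean $\mathbb P(G>b\kappa/\sigma)$. For $\kappa_t=\log t$, almost surely on $\mathcal L$, $N_\infty<\infty$ and $R_K=O(\sqrt K\log K)$.*

### 4.2 Exact Feedback

**Theorem 4.4 (Half-Arcsine Law).** *Under exact feedback with no shift,*

$$\frac{N_K}{K}\ \Rightarrow\ \frac12\operatorname{Leb}\{u\le1:W_u>0\}.$$

*The limit is half an arcsine variable. In particular, $\mathbb E[N_K/K\mid\mathcal L]\to1/4$.*

When $k_t<0$, the model overestimates the cost and every nonnegative scale is safe. When $k_t>0$, the controller tracks $k_t$ with an asymptotically symmetric error. The time spent in the second regime follows Lévy's arcsine law.

The limit does not depend on the environment, the gain or the initial scale. By Corollary 4.3, every constant $\kappa>0.675\,\sigma/b$ has a smaller limiting mean fraction of unsafe episodes than exact feedback does.

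### 4.3 Rollout Feedback

Put $q=\frac34-\frac\omega2$ and $q'=\frac34+\frac\omega2$, and let

$$\bar\kappa_t=\nu\sqrt{\frac{\alpha}{2b}}\;t^{1/4-\omega/2},\qquad A=\frac{\chi\nu}{q}\sqrt{\frac{\alpha b}{2}}.$$

Define a measure $m$ on $[0,\infty)$ as follows.

- If $\omega>0$, it is Lebesgue measure multiplied by $2Aq/(\alpha\nu^2q')$.
- If $\omega=0$, it is the invariant measure of the reflected walk $x\mapsto[x+\alpha(Y-C)]_+$, normalized by $\int\mathbb E[C-Y-x/\alpha]_+\,m(dx)=A$.

**Theorem 4.5 (Quarter-Power Law).** *Under rollout feedback with no shift, the following hold.*

1. *Almost surely on $\mathcal L$, the empirical distribution of $(\kappa_t/\bar\kappa_t)_{t\le K}$ converges to the law of $|G|$.*
2. *Almost surely on $\mathcal L$, $R_K\sim\lambda AK^{q}$.*
3. *With $[0,x)$ empty for $x\le0$,*
$$\frac{N_K}{K^{q'}}\ \Rightarrow\ \int_0^1 m\Big(\Big[0,\frac{\sigma W_u}{b\sqrt u}\Big)\Big)\,q'u^{q'-1}\,du.$$
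*The limit is almost surely positive and finite.*

For CAP's constant gain, both exponents are $3/4$. The scale takes random steps of constant size against a restoring force of order $\kappa_t/\sqrt t$, so it spreads over a range of order $t^{1/4}$. It lies below $k_t$ for a fraction of time of order $t^{-1/4}$.

A natural remedy for the large regret is to anneal the gain. Multiplying parts 2 and 3 shows what this costs in violations.

**Corollary 4.6 (Regret–Violation Product).** *If $0<\omega<1/2$, then*

$$\frac{R_KN_K}{K^{3/2}}\ \Rightarrow\ \frac{\chi^2\lambda\sigma}{q}\int_0^1[W_u]_+\,u^{-q}\,du.$$

The exponent $3/2$ does not depend on $\omega$, and the limit does not depend on $\alpha$ or $\nu$.

### 4.4 Lowering the Set Point

The true cost fluctuates around the controller's target on the scale

$$d_t=\frac{\sigma}{\sqrt{2\alpha b}}\,t^{-3/4+\omega/2}\quad\text{(exact)},\qquad d_t=\nu\sqrt{\frac{\alpha b}{2}}\,t^{-1/4-\omega/2}\quad\text{(rollout)}.$$

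Consider shifts $\epsilon_t=d_tg_t$, where $g_t=\theta(\log t)^\beta$ with $\theta\ge0$ and $\beta\ge1/2$. Let $\theta_\infty=\lim g_t/\sqrt{\log t}\in[0,\infty]$.

**Theorem 4.7 (Sharp Threshold for Finitely Many Violations).** *Under either kind of feedback, almost surely on $\mathcal L$,*

$$N_\infty=\infty\ \text{ if }\ \theta_\infty<\sqrt{1-2\omega},\qquad N_\infty<\infty\ \text{ if }\ \theta_\infty>\sqrt{1-2\omega}.$$

*In the second case, $R_K\le K^{1/2+o(1)}$ under exact feedback, and $R_K\sim\lambda\sum_{t\le K}\epsilon_t$ under rollout feedback.*

Taking $\beta=1$ gives rules that require no knowledge of $\sigma$, $\nu$ or $b$. With exact feedback and constant gain, the shift $t^{-3/4}\log t$ turns linearly many violations into finitely many. With rollout feedback, the shift $t^{-1/4-\omega/2}\log t$ also leaves finitely many. Its regret has order $K^q\log K$, and $q$ can be taken arbitrarily close to $1/2$.

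## 5 Conclusion

We have derived limit laws for CAP's adaptive penalty and located the shift at which violations stop. They show that the safety guarantee for a prescribed scale does not carry over to the tuned scale.

The results are asymptotic, so they do not conflict with the violation-free gridworld runs of Ma et al., which last 30 iterations and start from a large scale. Corollary 4.3 agrees with their observation that fixed scales keep accumulating violations. We have not treated runs that fail to learn, several constraints, neural models, or equality in Theorem 4.7.

## A Proofs

Let $\mathcal F_t$ be the history before episode $t$. The length $H_t$ of that episode is geometric and independent of $\mathcal F_t$, so $H_t=O(\log t)$ almost surely. Unless stated otherwise, asymptotic relations hold almost surely on $\mathcal L$, with random constants. We write $O^*(t^v)$ for a quantity that is $O(t^{v+\varepsilon})$ for every $\varepsilon>0$.

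We use one martingale estimate repeatedly. Suppose martingale differences $\zeta_t$ satisfy $\|\zeta_t\|_{L^j}\le C_jt^v$ for every $j$, where $v>-1/2$. Burkholder's inequality and Borel–Cantelli give $\sum_{t\le K}\zeta_t=O^*(K^{v+1/2})$. This holds uniformly over polynomially many such sums.

We generate the transitions from each pair by reading successive entries of an i.i.d. list. Then

$$M_t(s,a)=n_t(s,a)\big(T(s,a)-\hat T_t(s,a)\big)$$

is a martingale in $t$. It is also a centered random walk evaluated at time $n_t(s,a)$, so $\|M_t\|=O(\sqrt{t\log\log t})$.

Finally, $\nu>0$. If $Y$ were constant, comparing episodes of lengths one and two would force $c=0$ on $B$, and hence $\sigma=0$.

### A.1 Proof of Lemma 4.2 (Critical Scale)

**Step 1: an identity.** When (1) is feasible, define

$$w_t=\sum\frac{\hat\rho_t}{\sqrt{n_t}},\qquad w_tk_t=\gamma\sum_{s,a}\hat\rho_t(s,a)\big\langle T(s,a)-\hat T_t(s,a),V_c^{\pi_t}\big\rangle.$$

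Subtracting the Bellman equations of $\pi_t$ under the two kernels gives $J_c(\pi_t)-\sum\hat\rho_tc=w_tk_t$. Hence

$$y_t\le w_t(k_t-\kappa_t),\tag{4}$$

with equality if the cost constraint is tight.

**Step 2: a crude bound on the scale.** Put $\tau_t=n_0+t$. For an integer $n_*$, consider two conditions.

- (E1) For all $n\ge n_*$, the first $n$ entries of each list estimate its row with $\ell_1$ error at most $n^{-0.49}$.
- (E2) Whenever $i\le t$ and $\tau_t\ge n_*$, the sums over $i\le j\le t$ of $Y_j-J_c(\pi_j)$ and of $n_{j+1}-n_j-\rho^{\pi_j}$ have norm at most $\tau_t^{0.01}\sqrt{t-i+1}$.

By Hoeffding's inequality, Burkholder's inequality with a high moment, and a union bound, their failure probability tends to zero as $n_*\to\infty$, uniformly in $n_0$. So they hold almost surely for some finite $n_*$. They hold for $n_*=n_0$ with probability tending to one, and in that case the constants below do not depend on $n_0$.

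Under these conditions $n_t=O(\tau_t)$. In a feasible episode we therefore have $w_t\ge c_1\tau_t^{-1/2}$ and $|k_t|=O(\tau_t^{0.01})$. By (4), once $\tau_t$ is large,

$$\kappa_t\ge\tau_t^{0.45}\quad\Longrightarrow\quad y_t\le-c_2\tau_t^{-0.05}.$$

Suppose episodes $i,\dots,t$ are feasible and satisfy $\kappa_j\ge\tau_j^{0.45}$. The gains are nonincreasing, so summation by parts gives

$$\kappa_{t+1}\le\kappa_i+\alpha\max_{l\ge0}\big(c_3l^{0.8}+\tau_t^{0.01}\sqrt l-c_2l\tau_t^{-0.05}\big)=\kappa_i+O(\tau_t^{0.2}).$$

A step across the level $\tau_i^{0.45}$ overshoots it by $O(\tau_i^{0.01})$. No such excursion lasts forever, because the accumulated drift has order $t^{0.95-\omega}$, while noise and shift contribute $O(t^{0.8-\omega})$. Therefore

$$\kappa_t\le2\tau_t^{0.45}\quad\text{before any lowering}\tag{5}$$

holds in each of two situations:

- for all large $t$, if (1) is eventually feasible;
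- for a given $t$, if $n_*=n_0$ is large and all earlier programs were feasible.

For the deterministic scales in the lemma, (5) is immediate in both situations.

**Step 3: convergence on $\mathcal L$.** Every limit point of $K^{-1}\sum_{t\le K}\rho^{\pi_t}$ is feasible and optimal for the true LP, and so equals $\rho^*$. By (E2), $n_t/t\to\rho^*$. Thus $\hat T_t\to T$ on $B$.

The basis $B$ remains feasible under small perturbations of its columns. Hence (1) is eventually feasible and (5) applies. It follows that $z_t\to0$ on $B$, lowering eventually stops, and the value of (1) has limit inferior at least $J(\pi^*)$.

If a pair is visited infinitely often, its estimated row converges. Otherwise $\pi_t(a\mid s)\to0$, by the conditional Borel–Cantelli lemma and $\mu_0(s)>0$. Together these give $\hat\rho_t-\rho^{\pi_t}\to0$. Every limit point of $\hat\rho_t$ is therefore feasible and optimal for the true LP. So $\hat\rho_t\to\rho^*$ and $\pi_t\to\pi^*$.

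A basic solution has at most $|\mathcal S|+1$ nonzero variables, including the slack. For large $t$ its support is therefore exactly $B$, and (4) is an equality.

Let $U$ be the dual variables of the flow constraints in the true LP. The reduced costs are

$$\operatorname{gap}(s,a)=U(s)-r(s,a)+\lambda c(s,a)-\gamma\langle T(s,a),U\rangle.$$

Summing against $\rho^\pi$ gives $J(\pi^*)-J(\pi)=\lambda(C-J_c(\pi))+\sum\rho^\pi\operatorname{gap}$. The last sum vanishes for policies supported on $B$. This proves (3).

**Step 4: the limit of $k_t$.** Step 3 gives $w_t\sim b/\sqrt t$ and

$$b\sqrt t\,k_t=\gamma\sum_{(s,a)\in B}\langle M_t(s,a),V\rangle+o(\|M_t\|).\tag{6}$$

In particular, $k_t=O(\sqrt{\log\log t})$.

Apply Donsker's theorem to the independent lists. It remains valid after conditioning on any event of positive probability, because discarding finitely many entries does not change the limit (Billingsley 1999, Section 14). Now substitute the time change $n_t/t\to\rho^*$. At $t=\lfloor uK\rfloor$, the sum in (6) divided by $\sqrt K$ converges to $\sigma W_u$, as required.

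**Step 5: large $n_0$.** Assume (E1) and (E2) with $n_*=n_0$ large. We show by induction that (1) has optimal basis $B$ and that $\rho^{\pi_t}\ge\rho^*/2$.

If this holds before time $t$, then (E2) gives $n_t\ge c_4\tau_t$ on $B$. By (5), $z_t=O(\tau_t^{-0.05})$ on $B$. All rows of $\hat T_t$ are within $n_0^{-0.49}$ of the truth. The strict inequalities in Assumption 4.1 survive these perturbations. Penalties outside $B$ only increase the reduced costs, since the multiplier is positive. So $B$ gives the unique optimum, which is close to $\rho^*$. This completes the induction.

Letting $t\to\infty$ gives $\pi_t\to\pi^*$, so $\mathcal L$ occurs. ∎

Corollary 4.3 follows from (3) and the stated properties of $k_t$, since the limiting process spends zero time at any fixed level.

### A.2 Reduction to a Scalar Recursion

From here on $\epsilon_t=d_tg_t$ as in Section 4.4, with $g_t=0$ allowed. Put $p=\frac12+\omega<1$ and $\eta_t=\alpha bt^{-p}$. Define the clipped amount $\ell_t\ge0$ by

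$$\kappa_{t+1}=\kappa_t+\alpha_t(\Phi_t-C+\epsilon_t+\ell_t)$$

in update (2). We say that a *clip* occurs when $\ell_t>0$. In that case $\kappa_{t+1}=0$.

**Lemma A.1.** *Let $X_t=\kappa_t/\bar\kappa_t$ under rollout feedback and $X_t=-y_t/d_t$ under exact feedback. For large $t$,*

$$X_{t+1}=X_t+\eta_t(g_t-X_t+\delta_t)+\sqrt{2\eta_t}\,\xi_t+\tilde\ell_t.\tag{7}$$

*Here $\delta_t=o(1+g_t+|X_t|)$, and $\tilde\ell_t\ge0$ vanishes unless a clip occurs. The $\xi_t$ are martingale differences bounded by a constant multiple of $H_t$, and $\mathbb E[\xi_t^2\mid\mathcal F_t]\to1$.*

**Proof.** *Rollout feedback.* Put $\xi_t=(Y_t-J_c(\pi_t))/\nu$. Substitute (3) into the update and divide by $\bar\kappa_{t+1}$. Equation (7) follows from

$$\alpha_tw_t\sim\eta_t,\qquad \frac{\alpha_td_t}{\bar\kappa_t}=\eta_t,\qquad \frac{\alpha_t\nu}{\bar\kappa_t}=\sqrt{2\eta_t},\qquad \frac{k_t}{\bar\kappa_t}\to0,\qquad \frac{\bar\kappa_t}{\bar\kappa_{t+1}}=1+O(1/t).$$

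*Exact feedback.* By (3),

$$\kappa_{t+1}=\big[(1-\alpha_tw_t)\kappa_t+\alpha_tw_t(k_t+\epsilon_t/w_t)\big]_+.$$

This is eventually a clipped convex combination, and $\epsilon_t/w_t\to0$. Hence $\kappa_t=O^*(1)$, and both $y_t$ and $\kappa_{t+1}-\kappa_t$ are $O^*(t^{-1/2})$.

Let $F(\hat T,z)$ be the true excess cost of the policy obtained from basis $B$ in (1). It depends only on the coordinates in $B$ and is smooth near $(T,0)$. By Step 1 above,

$$F(\hat T,z)=\sum_B\hat\rho\,\big(\gamma\langle T-\hat T,V_c^\pi\rangle-z\big).$$

Its differential at $(T,0)$ is therefore $-\sum_B\rho^*(\gamma\langle d\hat T,V\rangle+dz)$.

On $B$ we have

$$\hat T_{t+1}-\hat T_t=-\frac{M_{t+1}-M_t}{n_t}+O^*(t^{-3/2}),\qquad z_{t+1}-z_t=\frac{\kappa_{t+1}-\kappa_t}{\sqrt{n_t}}+O^*(t^{-3/2}).$$

Both increments are $O^*(1/t)$. Expanding $y_{t+1}=F(\hat T_{t+1},z_{t+1})$ around $(\hat T_t,z_t)$ gives

$$y_{t+1}=y_t-\tilde w_t(\kappa_{t+1}-\kappa_t)-\frac{\sigma\xi_t}{t}+O^*(t^{-3/2}),\qquad \tilde w_t\sim\frac b{\sqrt t}.\tag{8}$$

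Here $\sigma\xi_t=\sum_B\langle v_t(s,a),(M_{t+1}-M_t)(s,a)\rangle$, with $\mathcal F_t$-measurable coefficients $v_t(s,a)\to-\gamma V$. Set the coefficients to zero whenever they are undefined or exceed a large fixed bound. On $\mathcal L$ this happens only finitely often. The conditional variance of $\sigma\xi_t$ is

$$\sum_B\rho^{\pi_t}(s,a)\operatorname{Var}_{T(s,a)}v_t(s,a)\longrightarrow\sigma^2.$$

Now insert the update into (8) and divide by $-d_{t+1}$. We have $\sigma/(td_t)=\sqrt{2\eta_t}$ and $d_t/d_{t+1}=1+O(1/t)$. The remainder is negligible because $t^{-3/2}/(\eta_td_t)=O(t^{(p-1)/2})$. This gives (7). ∎

We compare $X_t$ with the linear process

$$Z_{t+1}=(1-\eta_t)Z_t+\sqrt{2\eta_t}\,\xi_t,$$

started at zero at a fixed time after which $\eta_t<1/2$. Put $D_t=X_t-g_t-Z_t$. Since $g_{t+1}-g_t=o(\eta_t)$, at every late step without a clip,

$$|D_{t+1}|\le(1-\eta_t/2)|D_t|+o(\eta_t)(1+g_t+|Z_t|).\tag{9}$$

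Since $\tilde\ell_t\ge0$, the negative part $[-D_t]_+$ satisfies the same inequality at *every* late step.

**Lemma A.2.** *For each Lipschitz function $h$, almost surely on $\mathcal L$:*

- *(a) Both $\max_{K<t\le2K}Z_t$ and $\max_{K<t\le2K}(-Z_t)$ are asymptotic to $\sqrt{(1-2\omega)\log K}$ as $K\to\infty$ through powers of two.*
- *(b) $K^{-1}\sum_{t\le K}h(Z_t)\to\mathbb Eh(G)$.*
- *(c) Under rollout feedback with no shift, $X_t=O(\sqrt{\log t})$ and $K^{-1}\sum_{t\le K}h(X_t)\to\mathbb Eh(|G|)$.*

**Proof of (a).** By Egorov's theorem, outside an arbitrarily small part of $\mathcal L$, the conditional variances of $\xi_t$ approach one at a deterministic rate. Replace $\xi_t$ by an independent random sign whenever this rate fails. We may thus assume that the convergence is uniform.

The variable $Z_t$ is a weighted sum of the $\xi_i$. The weights are deterministic, their squares sum to $1+o(1)$, and the largest is $O(t^{-p/2})$. The $\xi_i$ have uniformly bounded conditional exponential moments near zero. So for fixed $u$ and $K<t\le2K$,

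$$\log\mathbb E\exp\big(u\sqrt{\log K}\,Z_t\big)=(u^2/2+o(1))\log K.\tag{10}$$

For the upper bound, cut $(K,2K]$ into $O(K^{1-p}/\varepsilon)$ windows, on each of which $\prod(1-\eta_t)\ge1-\varepsilon$. In a window ending at $t'$, the process $Z_t\prod_{t\le j<t'}(1-\eta_j)$ is a martingale. By Doob's inequality and (10), $Z_t$ exceeds $x\sqrt{\log K}$ in that window with probability at most $K^{-(1-\varepsilon)^2x^2/2+o(1)}$. For small $\varepsilon$, Borel–Cantelli applies whenever $x^2>2(1-p)=1-2\omega$.

For the lower bound, use windows of length $\lceil K^{p+\varepsilon}\rceil$. At the end of each, $Z_t$ equals the contribution of that window's own $\xi_i$, up to $o(1)$. This contribution satisfies (10) conditionally on the past, uniformly. By the Gärtner–Ellis lower bound, it exceeds $x\sqrt{\log K}$ with conditional probability at least $K^{-x^2/2-o(1)}$. All windows fail with probability at most $\exp(-K^{1-p-\varepsilon-x^2/2-o(1)})$. This is summable if $x^2<1-2\omega$ and $\varepsilon$ is small. The same argument applies to $-Z_t$.

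**Proof of (b) and (c).** We treat (c). Part (b) is the same calculation with $\delta_t=\tilde\ell_t=0$ and without symmetrizing $h$.

After a clip, $X_{t+1}=0$, so $|D_{t+1}|=|Z_{t+1}|$. Together with (9) and (a), this gives $X_t=O(\sqrt{\log t})$. Summing (7) then gives $\sum_{t\le K}\tilde\ell_t=O^*(K^{1-p})$. Since $Y_t\ge0$, we have $\ell_t\le C$ and $\tilde\ell_t=O(\sqrt{\eta_t})$. Thus

$$\sum_{t\le K}\tilde\ell_t^2/\eta_t=O^*(K^{1-p/2})=o(K).$$

Replace $h(x)$ by $h(|x|)$. Stein's equation $f''(x)-xf'(x)=h(x)-\mathbb Eh(G)$ has a solution with $f'$ and $f''$ bounded and $f''$ Lipschitz (Chen, Goldstein and Shao 2011, Lemma 2.4). The bounded solution $f'$ is unique, so it is odd when $h$ is even. Hence $f'(0)=0$, and a clip changes $f$ by $O(\tilde\ell_t^2)$. Taylor's formula gives

$$
\begin{aligned}
\frac{f(X_{t+1})-f(X_t)}{\eta_t}={}&h(X_t)-\mathbb Eh(G)+\sqrt{2/\eta_t}\,f'(X_t)\xi_t+f''(X_t)(\xi_t^2-1)\\
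&+O(\tilde\ell_t^2/\eta_t)+o(1+|X_t|).
\end{aligned}
$$

Sum over $t\le K$. The left side contributes $O^*(K^p)$, by summation by parts. The two terms containing $\xi_t$ contribute $O^*(K^{(1+p)/2})$ and $o(K)$. Therefore

$$\frac1K\sum_{t\le K}h(X_t)-\mathbb Eh(G)=o(1)\Big(1+\frac1K\sum_{t\le K}|X_t|\Big).$$

The choice $h(x)=|x|$ shows that the average on the right is bounded. The claim follows for every $h$. ∎

### A.3 Proof of Theorem 4.4 (Half-Arcsine Law)

Fix $\varepsilon>0$ and an integer $L$, and split $(0,K]$ into $L$ equal blocks. Call a block other than the first *high* if $k_t\ge\varepsilon$ throughout it, and *low* if $k_t\le0$ throughout it. By (3), low blocks contain no unsafe episode when $K$ is large.

For large $K$, no clip occurs between two episodes of a high block. Indeed, a clip requires $y_t<0$, and we always have $\kappa_{t+1}-\kappa_t\ge\alpha_ty_t$. Then (8) gives

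$$y_{t+1}\le(1-\alpha_t\tilde w_t)y_t+O^*(1/t)\le O^*(1/t).$$

But $\kappa_{t+1}=0$ gives $y_{t+1}\ge\varepsilon w_{t+1}$, which has order $t^{-1/2}$. This is a contradiction.

So (9) holds across each high block, where $\eta_t\asymp K^{-p}$. Also $D_t=O^*(K^{(1-p)/2})$, because $y_t=O^*(t^{-1/2})$. Summing (9) and using Lemma A.2(b),

$$\sum_{t\in\text{block}}|D_t|=O^*(K^{(1+p)/2})+o(K)=o(K).$$

By Lemma A.2(b), the empirical law of $Z_t$ on each block tends to that of $G$. The same therefore holds for $X_t$ on high blocks. An episode is unsafe exactly when $X_t<0$, so a fraction $\frac12+o(1)$ of each high block is unsafe.

It follows that $N_K/K$ differs from $\frac1{2K}\#\{t\le K:k_t>0\}$ by at most $o(1)$ plus the fraction of blocks that are neither high nor low. The Brownian zero set is closed and has measure zero. By Lemma 4.2, that fraction therefore vanishes in probability when we let $K\to\infty$, then $L\to\infty$, then $\varepsilon\to0$. Lemma 4.2 also gives

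$$K^{-1}\#\{t\le K:k_t>0\}\Rightarrow\operatorname{Leb}\{u\le1:W_u>0\}.$$

This proves the limit law. The mean converges because $0\le N_K/K\le1$. ∎

### A.4 Proof of Theorem 4.5 (Quarter-Power Law)

Part 1 is Lemma A.2(c), applied to a countable determining family of functions.

For part 2, we have $w_t\kappa_t=(1+o(1))d_tX_t$ and $\sum_{t\le K}w_t|k_t|=O^*(\sqrt K)$. Lemma A.2(c) and summation by parts give

$$-\sum_{t\le K}y_t\sim\chi\sum_{t\le K}d_t\sim AK^q.$$

Now apply (3).

For part 3, we show that $m_K=K^{-q'}\sum_{t\le K}\delta_{\kappa_t}$ converges vaguely to $m$, where $\delta_{\kappa_t}$ is a unit mass at $\kappa_t$. We then count the episodes with $\kappa_t<k_t$.

**Step 1: the total clipped amount.** We have $\ell_t=(\kappa_{t+1}-\kappa_t)/\alpha_t-y_t-\nu\xi_t$. By Lemma A.2(c), the first term sums to $O^*(K^{1/4+\omega/2})$. The last sums to $O^*(\sqrt K)$. Since $q>1/2$,

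$$\sum_{t\le K}\ell_t\sim AK^q.\tag{11}$$

**Step 2: a discrete Tanaka formula.** Let $\varphi:\mathbb R\to[0,1]$ be measurable and vanish outside $[0,2x]$. Put $f(u)=\int[v-u]_+\varphi(v)\,dv$, so that $f''=\varphi$. With $\Delta_t=\alpha_t(Y_t-C)$, define

$$Q_t=\frac{f(\kappa_t+\Delta_t)-f(\kappa_t)-f'(\kappa_t)\Delta_t}{\alpha_t^2}=(Y_t-C)^2\int_0^1(1-v)\,\varphi(\kappa_t+v\Delta_t)\,dv,$$

and $\bar Q_t=\mathbb E[Q_t\mid\mathcal F_t]$. On the negative axis $f'=-\int\varphi$. Hence

$$\alpha_tQ_t=\ell_t\int\varphi+\frac{f(\kappa_{t+1})-f(\kappa_t)}{\alpha_t}-f'(\kappa_t)(y_t+\nu\xi_t).$$

The middle term sums to $O(x^2K^\omega)$. The derivative $f'(\kappa_t)$ is $O(x)$ and vanishes unless $\kappa_t\le2x$, in which case $|y_t|\le w_t(|k_t|+2x)$. The martingale estimate therefore gives

$$\sum_{t\le K}\alpha_t\bar Q_t=\Big(\int\varphi\Big)\sum_{t\le K}\ell_t+O^*(\sqrt K).\tag{12}$$

This holds for each fixed $\varphi$. It also holds uniformly over $\varphi=\mathbf 1_{[0,2x]}$ with integer $x\le2\log K$.

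For such an indicator and $\kappa_t\le x$, we have $Q_t\ge\frac12\min\{[Y_t-C]_+,\,x/\alpha_t\}^2$. The conditional law of $Y_t$ tends in total variation to that of $Y$, which has mean $C$ and positive variance. So for large $t$, $\bar Q_t$ exceeds a fixed positive constant whenever $\kappa_t\le x$ and $x/\alpha_t\ge1/\alpha$. By (11) and (12),

$$m_K([0,x])=O(x)\quad\text{uniformly for }1\le x\le\log K.\tag{13}$$

If $\omega>0$, the same argument gives $\limsup_Km_K([0,x])=O(x)$ as $x\downarrow0$.

**Step 3: identifying the limit.** By (13), the sequence $m_K$ is vaguely relatively compact.

Suppose first that $\omega>0$. Take $\varphi$ Lipschitz with compact support in $(0,\infty)$. Downward steps have size at most $\alpha C$, so

$$\bar Q_t=\tfrac12\nu^2\varphi(\kappa_t)+o(1)\,\mathbf 1\{\kappa_t\le2x+\alpha C\}.$$

Equations (11) and (12), with summation by parts, give

$$K^{-q'}\sum_{t\le K}\bar Q_t\to\frac{Aq}{\alpha q'}\int\varphi.$$

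Thus $m_K(\varphi)\to m(\varphi)$. Step 2 excludes an atom at zero, so $m_K\to m$.

Now suppose that $\omega=0$, and let $P$ be the kernel of $x\mapsto[x+\alpha(Y-C)]_+$. If $h$ is continuous with compact support, so is $Ph$, because downward steps are bounded. The martingale estimate gives

$$\sum_{t\le K}\big(h(\kappa_{t+1})-\mathbb E[h(\kappa_{t+1})\mid\mathcal F_t]\big)=O^*(\sqrt K),$$

where $\kappa_{t+1}$ is the value before any lowering. The conditional expectation differs from $Ph(\kappa_t)$ by $o(1)$, and both vanish when $\kappa_t$ is outside a fixed compact set. By (13), every vague limit of $m_K$ is $P$-invariant. The same argument applied to $\ell_t$, together with (11), shows that every limit has the stated normalization.

The increments $\alpha(Y-C)$ are centered and nondegenerate, so the chain $P$ reaches zero almost surely from every point. A chain with such a recurrent atom has a $\sigma$-finite invariant measure that is unique up to scaling and charges the atom (Meyn and Tweedie 2009, Section 10.2). Hence $m$ is well defined and $m_K\to m$.

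In both cases countably many test functions suffice, so the convergence is almost sure on $\mathcal L$.

**Step 4: counting violations.** Applying Step 3 at the times $\lfloor uK\rfloor$ gives the vague convergence

$$K^{-q'}\sum_{t\le K}\delta_{(t/K,\,\kappa_t)}\longrightarrow q'u^{q'-1}du\otimes m.$$

This limit is deterministic, so the convergence holds jointly with that of $k_{\lfloor uK\rfloor}$ in Lemma 4.2. The graph of $u\mapsto\sigma W_u/(b\sqrt u)$ is almost surely null for the limit measure, because $W_u$ has a density and $m$ has at most countably many atoms. Unsafe episodes are the points below the graph of $k$. The continuous mapping theorem therefore gives the claimed limit for episodes $t>2^{-j_0}K$, with the integral restricted to $u>2^{-j_0}$.

It remains to bound the earlier episodes. Put $\Gamma_n=n^{-1/2}\max_{t\le n}\|M_t\|$. Doob's inequality gives $\sup_n\mathbb E\Gamma_n<\infty$. By (6), on $(n/2,n]$ we have $k_t=O(\Gamma_n)$, and $k_t\le\log n$ for large $n$. By (13), this interval contains at most $\Lambda n^{q'}(1+\Gamma_n)$ unsafe episodes, where $\Lambda$ is almost surely finite and does not depend on $n$. Hence

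$$K^{-q'}N_{\lfloor2^{-j_0}K\rfloor}\le\Lambda\sum_{j\ge j_0,\ 2^j\le K}2^{-jq'}\big(1+\Gamma_{\lfloor2^{-j}K\rfloor}\big).$$

The sum has expectation $O(2^{-j_0q'})$ uniformly in $K$. Letting $j_0\to\infty$ proves the limit law.

The limit is finite because $m([0,x])=O(1+x)$. It is positive because $m([0,x))>0$ for every $x>0$, and $W$ is almost surely positive on some subinterval of $(0,1)$. ∎

Corollary 4.6 follows from parts 2 and 3, using $q+q'=3/2$ and $2A^2q/(\alpha\nu^2b)=\chi^2/q$.

### A.5 Proof of Theorem 4.7 (Sharp Threshold)

**Above the threshold.** By Lemma A.2(a), $|Z_t|\le(\sqrt{1-2\omega}+o(1))\sqrt{\log t}=O(g_t)$. Inequality (9) for the negative part, together with $\sum\eta_t=\infty$, gives $[-D_t]_+=o(g_t)$. Therefore

$$X_t\ge g_t-|Z_t|-o(g_t)\longrightarrow\infty.$$

Under exact feedback, this means $y_t<0$ eventually. Also $y_t=O^*(t^{-1/2})$, so $R_K=O^*(\sqrt K)$.

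Under rollout feedback, it gives $\kappa_t\ge\bar\kappa_t>\max\{k_t,0\}$ eventually. Both violations and clips then stop, and (9) gives $D_t=o(g_t)$. By (3) and Lemma A.2(b),

$$-\sum_{t\le K}y_t=(1+o(1))\sum_{t\le K}d_tg_t+O\Big(\sum_{t\le K}d_t\Big)+O^*(\sqrt K)\sim\sum_{t\le K}\epsilon_t.$$

This gives the stated regret.

**Below the threshold.** Almost surely on $\mathcal L$, there are infinitely many powers of two $K$ such that $k_t>1$ throughout $(K,4K]$. To see this, suppose the event that there are only finitely many has positive probability, and condition on it. The conditional probability that $K$ has the property then tends to zero. By Lemma 4.2 its limit inferior is positive, a contradiction.

Suppose $N_\infty<\infty$, and take such a $K$ sufficiently large. Every episode in $(K,4K]$ is safe, so $\kappa_t\ge k_t>1$ and no clip occurs between these episodes. Thus (9) applies throughout.

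The initial value of $|D_t|$ on this interval is at most polynomial in $K$. By time $2K$ it has been contracted by a factor $\exp(-c_5K^{1-p})$. Hence $D_t=o(\sqrt{\log K})$ on $(2K,4K]$. By Lemma A.2(a), some $t$ in that interval satisfies

$$X_t=g_t+Z_t+D_t\le\big(\theta_\infty-\sqrt{1-2\omega}+o(1)\big)\sqrt{\log K}<0.$$

Under rollout feedback, this contradicts $\kappa_t\ge0$. Under exact feedback, it says that episode $t$ is unsafe, which is again a contradiction. Therefore $N_\infty=\infty$. ∎
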